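# Improving on Singular Value Shrinkage Priors by Row-wise Shrinkage: A Threshold for Predictor Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matsuda and Komaki (2017) improved asymptotically on the singular value shrinkage prior for an $n\times m$ normal mean matrix by scalar and column-wise shrinkage. In a regression with many more predictors than responses, this yields response selection but not predictor selection, which calls for row-wise shrinkage. We determine when any procedure can supply the missing improvement. Let $m\ge3$ and $n\ge 2m+3$. Consider the mean matrices with $k$ zero rows whose singular values, in units of the noise level, lie between $\tau\sqrt n$ and $2\tau\sqrt n$, where $\tau\ge1$. Up to constants free of $n$, $m$ and $k$, the threshold for $\tau$ is $\{n\binom nk\}^{1/(mk-2)}$. Well below it, every estimator that dominates the singular value shrinkage Bayes estimator gains only $o(k)$ at some of these matrices. Well above it, a single dominating estimator, defined through an elliptic equation, gains nearly $k(m-2)$ at all of them. For fixed $m$ and $k$, tolerating a small fixed increase in risk lowers the threshold from order $n^{(k+1)/(mk-2)}$ to order $n^{1/m}$. The bounds are non-asymptotic and also hold for predictive densities.

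## 1 Introduction

Let $Y\sim \mathrm N_{n,m}(M,N^{-1}I_n,I_m)$ be the average of $N\ge1$ observations of an unknown matrix $M$ in standard normal noise. We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $R(M,\hat M)=\mathrm E_M\|\hat M-M\|^2$ for the risk of an estimator. As a Bayesian counterpart of the estimator of Efron and Morris (1972), Matsuda and Komaki (2015) introduced the prior

$$\pi_{\rm SVS}(M)=\det(M^\top M)^{-(n-m-1)/2}.$$

Its generalized Bayes estimator $\hat M_{\rm SVS}$ is minimax. So is its Bayesian predictive density $\hat p_{\rm SVS}$ for $\widetilde Y\sim\mathrm N_{n,m}(M,I_n,I_m)$ under the Kullback–Leibler risk $R_{\rm KL}$.

Motivated by Efron and Morris (1976), Matsuda and Komaki (2017) multiplied $\pi_{\rm SVS}$ by a negative power of $\|M\|$, or by negative powers of the column norms. For suitable exponents, both modifications reduce the risk as $N\to\infty$. Matsuda, Komaki and Strawderman (2023) later proved that $\hat M_{\rm SVS}$ is inadmissible for $m\ge2$.

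In regression, the column-wise prior selects variables only along the short side of the coefficient matrix. With many predictors and few responses, it selects responses, although predictor selection (Chen, Chan and Stenseth, 2012) is then usually of more interest. The obvious remedy fails. For the prior $\pi_{\rm SVS}(M)\prod_i\|M_{i\cdot}\|^{-\gamma}$, Lemma 1 of Matsuda and Komaki (2017) gives

$$\gamma\sum_{i=1}^n\frac{2(m-2)-2(n-m-1)h_i-\gamma}{\|M_{i\cdot}\|^2},\qquad h_i=\{M(M^\top M)^{-1}M^\top\}_{ii},$$

as the coefficient of $N^{-2}$ in the risk reduction. If $n\ge2m-1$ and $\gamma>0$, this is negative when one row is sufficiently short and has $h_i=1$. We therefore ask whether *any* procedure can benefit from zero rows while doing no worse than $\pi_{\rm SVS}$.

Define the *gain* of an estimator and of a predictive density by

$$G(M)=N\{R(M,\hat M_{\rm SVS})-R(M,\hat M)\},\qquad G(M)=\frac{2\{R_{\rm KL}(M,\hat p_{\rm SVS})-R_{\rm KL}(M,\hat p)\}}{\log(1+1/N)},$$

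respectively. For $0\le\eta\le1$, a procedure has *tolerance* $\eta$ if $G(M)\ge-\eta$ for every $M$. Dominating procedures have tolerance zero. Throughout, we assume

$$m\ge3,\qquad n\ge2m+3,\qquad 1\le k\le n-m,$$

and we put $d=mk$. Let $\Theta(k,\tau)$ be the set of matrices $M$ with at least $k$ zero rows such that all $m$ singular values of $\sqrt{N/n}\,M$ lie in $[\tau,2\tau]$. Let

$$\tau_*=\min\left[\left\{n\binom nk\right\}^{1/(d-2)},\ \left\{\frac1\eta\binom nk\right\}^{1/d}\right],\tag{1}$$

where $1/0=\infty$.

We show that, if $\tau\ge1$ and $\tau/\tau_*$ is small, no procedure with tolerance $\eta$ gains more than a small multiple of $k$ throughout $\Theta(k,\tau)$ (Theorem 1). If $\tau/\tau_*$ is large, one procedure with tolerance $\eta$ gains nearly $k(m-2)-\eta$ throughout $\Theta(k,\tau)$, without knowledge of $k$ or $\tau$ (Theorem 2). Here $m-2$ is the amount that the James–Stein estimator saves on one zero row. The meanings of "small" and "large" do not depend on $n,m,k,N$ or $\eta$.

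The threshold has a simple interpretation. Scalar shrinkage saves an amount of order $1/(n\tau^2)$, and for fixed $m$ nothing saves more in order on a typical matrix with Gaussian rows. In such a matrix, some $k$ rows look like zero rows with probability about $\binom nk\tau^{-mk}$. Row-wise shrinkage is affordable when the saving and the tolerance cover these false alarms.

Several related problems have been studied. George (1986) constructed minimax estimators that shrink towards many subspaces, and Li, Matsuda and Komaki (2024) enlarged the class of superharmonic matrix priors. Their dominance results are relative to the maximum likelihood estimator. Leung and Barron (2006) obtained oracle inequalities with an additive remainder for mixtures of regression estimators, and Ma, Ma and Sun (2014) studied minimax rates under row and column sparsity. Such bounds do not yield exact dominance, and (1) shows that the distinction changes the required signal by a power of $n$. In formulation, the closest works are those on constrained risk by Hodges and Lehmann (1952), Bickel (1983) and Brown and Low (1996).

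Section 2 gives representations of the gain. Section 3 proves that the threshold is necessary. Section 4 shows that it is sufficient and applies the results to regression.

## 2 Representation of the gain

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Polynomial factors in $m$ are absorbed into $C^m$. We write $y_i$ for the $i$-th row of $Y$ and $Y_A$ for the submatrix with rows in $A$. We put $S=Y^\top Y$ and $f=n-m-1$.

### 2.1 Estimation

Since $\pi_{\rm SVS}$ is homogeneous, rescaling by $\sqrt N$ allows us to take $N=1$ in all arguments about estimation.

Let $\phi_\Xi$ be the density of a matrix with independent $\mathrm N_m(0,\Xi)$ rows. The inverse Wishart integral gives $\pi_{\rm SVS}\propto\int_{\Sigma\succ0}\phi_\Sigma\,d\Sigma$ (see Matsuda and Komaki, 2019). Hence the marginal density is proportional to the smooth positive function

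$$p_{\rm S}(Y)=\int_{\Xi\succ I_m}\phi_\Xi(Y)\,d\Xi .$$

We denote the corresponding posterior expectation by $\mathrm E_{\rm S}[\,\cdot\mid Y]$. A change of variables shows that the posterior law of $\Xi$ is given by

$$\Xi=S^{1/2}W^{-1}S^{1/2},\qquad W\sim \mathrm W_m(f,I_m)\ \text{conditioned on }W\prec S.\tag{2}$$

With $\overline W=\mathrm E_{\rm S}[W\mid Y]$, we have

$$\hat M_{\rm SVS}=Y+\nabla\log p_{\rm S}=Y(I_m-\mathrm E_{\rm S}[\Xi^{-1}\mid Y])=Y-YS^{-1/2}\overline WS^{-1/2}.\tag{3}$$

In particular, the $i$-th row of $\hat M_{\rm SVS}$ has norm at most $\|y_i\|$. Before conditioning, $\operatorname{tr}W$ is independent of $W/\operatorname{tr}W$. Given the latter, the condition in (2) truncates $\operatorname{tr}W$ from above. Therefore,

$$\operatorname{tr}\overline W\le mf.\tag{4}$$

We also use a form of Hardy's inequality. Let $p$ be smooth and positive on $\mathbb R^D$, where $D\ge3$, and let $u\in C_c^\infty$. Expanding $\int\|2\nabla u+\gamma ux/\|x\|^2\|^2p\ge0$ and integrating by parts gives

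$$\int\frac{2\gamma(D-2+x^\top\nabla\log p)-\gamma^2}{\|x\|^2}\,u^2p\le4\int\|\nabla u\|^2p.\tag{5}$$

Inequalities of this type produce estimators. The underlying connection between risk and elliptic equations is due to Brown (1971) and Stein (1974).

**Lemma 1.** *Let $V$ be bounded and measurable, and suppose that $\int Vu^2p_{\rm S}\le4\int\|\nabla u\|^2p_{\rm S}$ for every $u\in C_c^\infty$. Then some continuous estimator has gain $G(M)=\mathrm E_MV(Y)$.*

*Proof.* We use the following case of the Allegretto–Piepenbrink theorem (Simon, 1982, Theorem C.8.1). If $U$ is locally bounded and bounded below, and $-\Delta+U$ is nonnegative on $C_c^\infty$, then $(-\Delta+U)\psi=0$ has a nonzero nonnegative solution. By elliptic regularity and Harnack's inequality, this solution is $C^1$ and positive.

Take $U=\Delta\sqrt{p_{\rm S}}/\sqrt{p_{\rm S}}-V/4$. It is bounded below because $\Delta\log p_{\rm S}\ge-nm$. Evaluating the quadratic form at $u\sqrt{p_{\rm S}}$ shows that $-\Delta+U\ge0$. Thus $h=\psi/\sqrt{p_{\rm S}}$ is a positive weak solution of

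$$4\operatorname{div}(p_{\rm S}\nabla h)+Vp_{\rm S}h=0.$$

Put $g=2\nabla\log h$ and $e=M-\hat M_{\rm SVS}$. For $\chi\in C_c^\infty$, test the equation against $\chi^2\phi_{I_m}(Y-M)/(hp_{\rm S})$ to obtain

$$\mathrm E_M[\chi^2V]=\mathrm E_M\big[2\chi^2\langle g,e\rangle+4\chi\langle g,\nabla\chi\rangle-\chi^2\|g\|^2\big].$$

Let $0\le\chi\uparrow1$ with $\sup\|\nabla\chi\|\to0$. The Cauchy–Schwarz inequality shows that $\mathrm E_M[\chi^2\|g\|^2]$ stays bounded. Hence $\mathrm E_M\|g\|^2<\infty$, and in the limit $\mathrm E_MV=\mathrm E_M[2\langle g,e\rangle-\|g\|^2]$. This is the gain of $\hat M_{\rm SVS}+g$. □

Let $\mathcal L_\Xi$ be the Ornstein–Uhlenbeck operator on $L^2(\phi_\Xi)$ with quadratic form $\int\|\nabla u\|^2\phi_\Xi$. Operator inequalities are understood as inequalities of quadratic forms. The next lemma spends the saving from scalar shrinkage so that $\Xi$ can be treated as known.

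**Lemma 2.** *Let $\delta>0$, and let $V_\Xi(Y)$ be bounded and jointly measurable in $(\Xi,Y)$. Suppose that*

$$V_\Xi\le4\mathcal L_\Xi+\eta+\frac{\delta}{n\operatorname{tr}\Xi}\qquad(\Xi\succ I_m).$$

*Then some continuous estimator has gain $(1+\delta)^{-1}\{\mathrm E_M\mathrm E_{\rm S}[V_\Xi(Y)\mid Y]-\eta\}$.*

*Proof.* We have $\|Y\|^2\le\operatorname{tr}\Xi\operatorname{tr}W$. Thus (4) gives $\mathrm E_{\rm S}[(n\operatorname{tr}\Xi)^{-1}\mid Y]\le m/\|Y\|^2$. From (3), (4), and (5) with $\gamma=m^2+m-2$,

$$\int\frac{m}{\|Y\|^2}u^2p_{\rm S}\le\int\frac{(m^2+m-2)^2}{\|Y\|^2}u^2p_{\rm S}\le4\int\|\nabla u\|^2p_{\rm S}.$$

Integrating the assumed inequality over $\Xi$ now gives

$$\int(\mathrm E_{\rm S}[V_\Xi\mid Y]-\eta)u^2p_{\rm S}\le4(1+\delta)\int\|\nabla u\|^2p_{\rm S},$$

and Lemma 1 applies. □

### 2.2 Prediction

Write $R_t$ for the quadratic risk at noise variance $1/t$. For a prior $\pi$ with finite marginal density and Bayes estimators $\hat M_t^\pi$, Theorem 1 of Brown, George and Xu (2008) gives

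$$R_{\rm KL}(M,\hat p_\pi)=\frac12\int_N^{N+1}R_t(M,\hat M_t^\pi)\,dt.\tag{6}$$

Thus the gain of $\hat p_\pi$ is the average of the gains of $\hat M_t^\pi$ under the probability measure

$$\lambda(dt)=\frac{dt}{t\log(1+1/N)}\qquad(N\le t\le N+1).$$

For estimators that are not Bayes, we use the standard Girsanov entropy calculation (see Föllmer, 1985).

**Lemma 3.** *Let $\hat M$ be a continuous estimator for unit noise variance with bounded gain $G$. For every $N\ge1$, some predictive density has gain at least $\int G(\sqrt t\,M)\lambda(dt)$ at every $M$.*

*Proof.* Let $Z_t$ be a matrix Brownian motion with drift $M$, and represent the data as $Y=Z_N/N$ and $\widetilde Y=Z_{N+1}-Z_N$. Put $a_t=t^{-1/2}\hat M(Z_t/\sqrt t)$ and

$$\mathcal E=\exp\left(\int_N^{N+1}\langle a_t,dZ_t\rangle-\frac12\int_N^{N+1}\|a_t\|^2dt\right).$$

Under $M=0$, the stochastic exponential is a supermartingale, so $0<\mathrm E_{M=0}[\mathcal E\mid Y]\le1$. Define

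$$\hat p(\widetilde Y\mid Y)=\phi_{I_m}(\widetilde Y)\,\frac{\mathrm E_{M=0}[\mathcal E\mid Y,\widetilde Y]}{\mathrm E_{M=0}[\mathcal E\mid Y]}.$$

The law of the path given $(Y,\widetilde Y)$ does not depend on $M$. Also $\int_N^{N+1}\mathrm E_M\|a_t\|^2dt<\infty$, because $\hat M$ has bounded risk. By Jensen's inequality,

$$R_{\rm KL}(M,\hat p)\le\frac12\|M\|^2-\mathrm E_M\log\mathcal E=\frac12\int_N^{N+1}\mathrm E_M\|a_t-M\|^2dt.$$

Comparison with (6) for $\pi_{\rm SVS}$ completes the proof. □

## 3 Limits of improving on singular value shrinkage priors

In this section, we bound the gain of an arbitrary procedure by comparing two priors, one with $k$ zero rows and one with none.

### 3.1 Priors with zero rows

Take $N=1$, and assume in this subsection that $\tau\ge1$ and $\max(k,m)\le n/400$. We also allow $k=0$.

A standard normal $l\times m$ matrix with $l\ge m$ has expected operator norm at most $\sqrt l+\sqrt m$. Its singular values lie within $\sqrt m+s$ of $\sqrt l$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). For $l=n-k$, they therefore lie in $[0.9\sqrt n,1.1\sqrt n]$ with probability at least $1-2e^{-cn}$.

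Let $H$ be a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent, with density $2m\cos^2(\pi mx)$ on $|x|\le1/(2m)$. This density is $C^1$ on $\mathbb R$ and has Fisher information $4\pi^2m^2$. Put $\Sigma=\tau^2(2I_m+H)$ and $\Xi=I_m+\Sigma$. Since $\|H\|_{\rm op}\le1/2$,

$$1.5\tau^2I_m\preceq\Sigma\preceq2.5\tau^2I_m,\qquad \max(2.5,\tau^2)I_m\preceq\Xi\preceq4\tau^2I_m.$$

Independently, draw $A$ uniformly from the $k$-subsets of $\{1,\dots,n\}$. Set the rows of $M$ in $A$ to zero and draw the others independently from $\mathrm N_m(0,\Sigma)$. Denote this prior by $\nu_k$, its marginal density by $p_k$, and expectation under the joint law by $\mathrm E_k$. The preceding bounds give

$$\nu_k\{\Theta(k,\tau)\}\ge1-2e^{-cn}.\tag{7}$$

We first show that $\hat M_{\rm SVS}$ is nearly Bayes on the nonzero rows. Transferring a derivative to the prior, as we do here, follows Brown and Hwang (1982).

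**Lemma 4.** *Let $r$ vanish on the rows in $A$ and equal $\mathrm E_k[M\mid Y,A]-\hat M_{\rm SVS}$ on the other rows. Then*

$$\mathrm E_k\|r\|^2\le\frac{C^m(1+k^2)}{n\tau^2}.$$

*Proof.* Put $Y'=Y_{A^c}$ and $S'=Y'^\top Y'$. Let $\omega$ be the density of $\Xi$ and $p'$ the marginal density of $Y'$. The map $\Xi\mapsto B^\top\Xi B$ has Jacobian $|\det B|^{m+1}$, so

$$p'(Y'B)=|\det B|^{-(f-k)}\int\phi_\Xi(Y')\,\omega(B^\top\Xi B)\,d\Xi .$$

Let $Q=\nabla_B\log\omega(B^\top\Xi B)|_{B=I_m}$ and $\overline Q=\mathrm E_k[Q\mid Y,A]$. Differentiating at $B=I_m$ gives

$$Y'^\top\nabla\log p'=-(f-k)I_m+\overline Q.$$

The norm of $Q$ is at most eight times that of the score of $H$, so $\mathrm E_k\|Q\|^2\le C^m$. The columns of $\nabla\log p'$ lie in the column space of $Y'$. Hence

$$\mathrm E_k[M_{A^c}\mid Y,A]=Y'+Y'S'^{-1}\{\overline Q-(f-k)I_m\}.$$

Subtracting (3), we obtain

$$r_{A^c}=Y'S'^{-1}\{\overline Q+kI_m-f(S-S')S^{-1}\}+Y'S^{-1/2}(\overline W-fI_m)S^{-1/2}.$$

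With $\kappa=\|S'^{-1}\|_{\rm op}\ge\|S^{-1}\|_{\rm op}$, it follows that

$$\|r\|\le\kappa^{1/2}\left(\|\overline Q\|+k\sqrt m+n\kappa\|Y_A\|^2+\|\overline W-fI_m\|\right).\tag{8}$$

Given $(\Xi,A)$, the variable $\tau^2\kappa$ is at most the trace of a standard inverse Wishart matrix, whose diagonal entries have law $1/\chi^2_{n-k-m+1}$. Therefore,

$$\mathrm E_k[\kappa^j\mid\Xi,A]\le C^m(n\tau^2)^{-j}\qquad(j=1,2,3).$$

Moreover, $\mathrm E_k[\kappa\|\overline Q\|^2]\le\mathrm E_k[\kappa\|Q\|^2]$, and $\|Y_A\|^2\sim\chi^2_d$ is independent of $\kappa$. This handles the first three terms in (8).

For the last term, (4) always gives $\|\overline W-fI_m\|\le2mn$. The event $S\succeq2nI_m$ has probability at least $1-2e^{-cn}$, because $2.5\times0.9^2>2$. On this event, the condition in (2) fails with probability at most $\min(1/2,2e^{-cn})$. The unconditioned matrix $W-fI_m$ has mean zero and mean squared norm $m(m+1)f$. The Cauchy–Schwarz inequality then gives $\|\overline W-fI_m\|\le Cm\sqrt n\,e^{-cn}$ on this event. Consequently $\mathrm E_k\|\overline W-fI_m\|^4\le C^m$, and another application of the Cauchy–Schwarz inequality finishes the proof. □

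Next, we bound how visible the zero rows are. The first bound below is the usual second moment calculation for sparse alternatives (see Baraud, 2002).

**Lemma 5.** *Let $k\ge1$. Put $x=k(2\tau)^m/n$, $\ell=p_k/p_0$, $\alpha_i=\mathrm P_k(i\in A\mid Y)$ and $\alpha_*=\max_i\alpha_i$. Then*

$$\mathrm E_k\ell\le(1+x)^k,\qquad \mathrm E_k\alpha_*\le20x.$$

*Proof.* By the joint convexity of $(p,q)\mapsto p^2/q$ and the convexity of the maximum, it suffices to prove both bounds with $\Xi$ fixed and known. Let $\ell_i$ be the ratio of the $\mathrm N_m(0,I_m)$ density to the $\mathrm N_m(0,\Xi)$ density at $y_i$. Then $\ell_i\le L=(2\tau)^m$. Under $\mathrm N_m(0,\Xi)$, it has mean one and second moment at most $L$.

The likelihood ratio $\ell$ is the average of $\prod_{i\in A}\ell_i$ over $A$. If $A'$ is an independent copy of $A$, then

$$\mathrm E_k\ell=\mathrm E_0\ell^2\le\mathrm EL^{|A\cap A'|}\le\sum_{j=0}^k\binom kjL^j(k/n)^j=(1+x)^k.$$

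For the second bound, we may assume $x\le1/4$. The sum $\sum_{j\notin A}\ell_j$ has mean at least $3n/4$ and variance at most $nL$. Thus $\sum_j\ell_j\ge n/2$ except with probability at most $16L/n\le16x$.

List $A$ in random order. Given $Y$ and the last $k-1$ elements, the first element is chosen among the remaining indices with probability proportional to $\ell_i$. Hence, on the event just described,

$$\alpha_i\le\frac{kL}{n/2-kL}\le4x$$

for every $i$. The two contributions add to at most $20x$. □

### 3.2 Lower bound on the required signal

As in Hodges and Lehmann (1952), we incorporate the constraint by adding a multiple of $\nu_0$ to $\nu_k$.

**Lemma 6.** *There is an absolute constant $a_0\in(0,1)$ with the following property. Let $1\le\tau\le a\tau_*$ with $a\le a_0$, and put*

$$v=(8ea)^{m/9},\qquad T_0(\tau)=\min(n\tau^2,1/\eta).$$

*Then $k/n\le v\le1/(400m)$. If $vT_0(\tau)\le T\le2vT_0(\tau)$, every estimator satisfies*

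$$\int G\,d\nu_k+T\int G\,d\nu_0\le C^mk\sqrt v.\tag{9}$$

*Proof.* Choose $a_0$ so that $v\le1/(400m)$ for all $m\ge3$. From (1) and $d-2\ge d/3$, we have $\tau^d/\binom nk\le a^{d/3}T_0$. Since $\binom nk\le(en/k)^k$ and $k\le d/3$, the quantity $x=k(2\tau)^m/n$ satisfies

$$x^k\le e^k2^da^{d/3}T_0\le v^{3k}T_0.\tag{10}$$

Using $\tau\ge1$ and $T_0\le n\tau^2$, we deduce

$$(k/n)^k\le v^{3k}n2^{-d}\le v^{3k}(n/k)^k.$$

Thus $k/n\le v$, and the assumptions of Section 3.1 hold.

We may assume that both Bayes risks are finite, since otherwise the left side of (9) is $-\infty$. Put $g=\hat M-\hat M_{\rm SVS}$ and $b=\operatorname{diag}(\alpha_1,\dots,\alpha_n)\hat M_{\rm SVS}$. Conditioning on $(Y,A)$ gives

$$\int G\,d\nu_k=\mathrm E_k[-2\langle g,b\rangle+2\langle g,r\rangle-\|g\|^2].$$

The same identity holds for $\nu_0$ with $b=0$. Apply $2\langle g,r\rangle\le\|g\|^2/2+2\|r\|^2$ and Lemma 4 to both identities. The left side of (9) is then at most

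$$\mathrm E_k\left[-2\langle g,b\rangle-\frac12\left(1+\frac T\ell\right)\|g\|^2\right]+\frac{C^m(k^2+T)}{n\tau^2}
\le2\mathrm E_k\left[\frac{\ell\,\|b\|^2}{\ell+T}\right]+C^mkv.$$

By (3), $\|b\|^2\le\alpha_*\sum_i\alpha_i\|y_i\|^2=\alpha_*\mathrm E_k[\|Y_A\|^2\mid Y]$. Also $\mathrm E_k\|Y_A\|^4\le4d^2$. The Cauchy–Schwarz inequality and Lemma 5 give

$$2\mathrm E_k\left[\frac{\ell\,\|b\|^2}{\ell+T}\right]\le4d\left\{\mathrm E_k\left(\frac{\alpha_*\ell}{\ell+T}\right)^2\right\}^{1/2}\le4d\,\min\left\{20x,\frac{(1+x)^k}T\right\}^{1/2}.$$

If $x\le v$, the minimum is at most $20v$. If $x>v$, then (10) gives

$$(1+x)^k\le(2x/v)^k\le(2v^2)^kT_0\le2vT.$$

In either case, (9) follows. □

**Theorem 1.** *There is an absolute constant $C_0$ such that the following statements hold whenever $1\le\tau\le\tau_*/C_0$.*

*(i) Every estimator with tolerance $\eta$ satisfies*

$$\inf_{M\in\Theta(k,\tau)}G(M)\le k\left(\frac{C_0\tau}{\tau_*}\right)^{m/18}.$$

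*(ii) Every predictive density with tolerance $\eta$ satisfies the same inequality.*

*Proof.* Put $a=\sqrt2\,\tau/\tau_*$, which is at most $a_0$ for large $C_0$, and take $T=2vT_0(\tau)$. For general $N$, assign the priors $\nu_k$ and $\nu_0$ to $\sqrt N M$. In case (i), inequality (9) holds by Lemma 6.

In case (ii), the left side of (9) is maximized by the Bayesian predictive density for $\nu_k+T\nu_0$ (Aitchison, 1975). By (6), this maximum is an average of the corresponding quantities for estimation at noise variances $1/t$, where $N\le t\le N+1$. After rescaling by $\sqrt t$, the priors have parameter

$$\tau_t=\tau\sqrt{t/N}\in[\tau,\sqrt2\,\tau].$$

We have $1\le\tau_t\le a\tau_*$ and $vT_0(\tau_t)\le T\le2vT_0(\tau_t)$. Lemma 6 applies for each $t$, so (9) also holds in case (ii).

In both cases, $T\int G\,d\nu_0\ge-T\eta\ge-2v$. Using $G\ge-1$, (7) and $1/n\le v$, we obtain

$$\nu_k\{\Theta(k,\tau)\}\inf_{\Theta(k,\tau)}G\le C^mk\sqrt v+2v+2e^{-cn}\le C^mk\sqrt v.$$

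For large $C_0$, the probability on the left is at least $1/2$. Substituting the value of $v$ completes the proof. □

We have not optimized the exponent $m/18$. The proof bounds the average gain under $\nu_k$. Thus the obstruction is already present when the nonzero rows follow the Gaussian model of Efron and Morris (1972).

## 4 Improving on singular value shrinkage priors above the threshold

In this section, we attain the threshold uniformly over $\Theta(k,\tau)$. The nonzero rows may now be arranged adversarially, with many of them near zero at different scales. We handle all such arrangements through one operator inequality.

### 4.1 A Hardy inequality for short rows

The following lemma lowers the additive constant in a form inequality while nearly preserving its leading constant. Its proof uses the Birman–Schwinger principle: for $\mathcal L\ge0$, bounded $V\ge0$ and $\beta>0$, the inequality $V\le b(\mathcal L+\beta)$ is equivalent to $\|V^{1/2}(\mathcal L+\beta)^{-1}V^{1/2}\|_{\rm op}\le b$.

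**Lemma 7.** *For $K\ge1$ and $0<\delta<1$, there is a constant $K'=K'(K,\delta)$ with the following property. Let $\mathcal L\ge0$ be self-adjoint, $V\ge0$ bounded, $D\ge3$ and $\rho>0$. Suppose that*

$$V\le4(\mathcal L+D/K'),\qquad\|V^{1/2}e^{-s\mathcal L}V^{1/2}\|_{\rm op}\le(K/s)^{D/2}+\rho\quad(s\ge K).$$

*Then $V\le4(1+\delta)(\mathcal L+e^D\rho/\delta)$.*

*Proof.* Choose $s_0\ge e^2K$ so that $2s_0(e^2K/s_0)^{3/2}\le\delta$. Put $K'=2s_0/\delta$ and $\beta=e^D\rho/\delta$. Considering $x\ge D/s_0$ and $0\le x<D/s_0$ separately, we find

$$\frac1{x+\beta}\le\frac{1+\delta/2}{x+D/K'}+e^D\int_0^\infty e^{-\beta s}e^{-(s_0+s)x}\,ds.$$

The spectral theorem now gives

$$\|V^{1/2}(\mathcal L+\beta)^{-1}V^{1/2}\|_{\rm op}\le4+2\delta+2s_0(e^2K/s_0)^{D/2}+e^D\rho/\beta\le4(1+\delta).\qquad\square$$

For a constant $R\ge1$, define

$$w(y)=\frac{(m-2)^2}{\|y\|^2}\,1\{m/R\le\|y\|^2\le Rm\},$$

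$$\mathcal B_k=\{Y:\|Y_A\|^2\le Rmk\ \text{for some }A\text{ with }|A|=k\}.$$

Then $0\le w\le Rm$. Keeping only the shortest rows shows that $\mathcal B_k\subset\mathcal B_j$ for $j\le k$. Let $\xi$ be the smallest eigenvalue of $\Xi$.

**Lemma 8.** *For $0<\delta<1$, there is a constant $K=K(R,\delta)$ such that, whenever $1\le k\le n$ and $\xi\ge K(n/k)^{2/m}$,*

$$(1+\delta)^{-2}\,1_{\mathcal B_k}\sum_{i=1}^nw(y_i)\le4\mathcal L_\Xi+\binom nk\left(\frac K\xi\right)^{mk/2}.$$

*Proof.* The constants $K_1,K_2,K_3$ below depend only on $R$ and $\delta$. We take $K$ sufficiently large in terms of them.

*One row.* Let $\mathcal L_1$ be the Ornstein–Uhlenbeck operator for one row. Put $P_s=e^{-s\mathcal L_1}$ and $q(y)=e^{-\|y\|^2/(2R)}$, so that $w\le Rme^{m/2}q$. The transition law of $P_s$ is normal with covariance

$$\Xi(I_m-e^{-2s\Xi^{-1}})\succeq(s^{-1}+\xi^{-1})^{-1}I_m.$$

Bounding its density by the maximum gives $P_sq\le R^{m/2}(s^{-1}+\xi^{-1})^{m/2}$. Schur's test with the function $q^{1/2}$ yields

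$$\|q^{1/2}P_sq^{1/2}\|_{\rm op}\le(2R)^{m/2}(s^{-m/2}+\xi^{-m/2}).\tag{11}$$

Hence $\|w^{1/2}P_sw^{1/2}\|_{\rm op}\le(K_1/s)^{m/2}+(K_1/\xi)^{m/2}$. Also, (5) with $\gamma=m-2$ gives $w\le4\{\mathcal L_1+m/(2\xi)\}$. Since $\xi\ge K$, Lemma 7 applies with $D=m$ and gives

$$w\le4(1+\delta)\{\mathcal L_1+(K_2/\xi)^{m/2}\}.$$

Put $U=(1+\delta)^{-1}1_{\mathcal B_k}\sum_iw(y_i)$. Summing over the rows and using the assumption on $\xi$, we obtain

$$U\le4\{\mathcal L_\Xi+n(K_2/\xi)^{m/2}\}\le4(\mathcal L_\Xi+dK_2/K).\tag{12}$$

*All rows.* Let $s\ge8R$ and $K\ge8R$. Define

$$\theta=1+\frac kn,\qquad \frac1z=(2R)^{m/2}\left(3s^{-m/2}+\frac nk\,\xi^{-m/2}\right).$$

Then $z\ge1$. We have $\sum_{j\ge1}j^{-m/2}<3$ and $\sum_{j\ge1}\theta^{-j}=n/k$. Hence (11) gives

$$\|q^{1/2}P_{s/2}(\theta-P_s)^{-1/2}\|_{\rm op}^2=\Big\|\sum_{j\ge1}\theta^{-j}q^{1/2}P_{js}q^{1/2}\Big\|_{\rm op}\le\frac1z.$$

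Equivalently, $zP_{s/2}qP_{s/2}\le\theta-P_s$, so $0\le P_{s/2}(1+zq)P_{s/2}\le\theta$. Taking the $n$-th tensor power yields

$$\Big\|e^{-s\mathcal L_\Xi/2}\prod_{i=1}^n\{1+zq(y_i)\}\,e^{-s\mathcal L_\Xi/2}\Big\|_{\rm op}\le\theta^n\le e^k.\tag{13}$$

If $Y\in\mathcal B_k$ and $A$ is a set as in the definition of $\mathcal B_k$, then

$$1\le e^{d/2}z^{-k}\prod_{i\in A}\{1+zq(y_i)\},\qquad \sum_iq(y_i)\le k\prod_{i\notin A}\{1+zq(y_i)\}.$$

Therefore, $U\le Rde^dz^{-k}\prod_i\{1+zq(y_i)\}$ everywhere. From (13), for a suitable $K_3\ge8R$,

$$\begin{aligned}\|U^{1/2}e^{-s\mathcal L_\Xi}U^{1/2}\|_{\rm op}&=\|e^{-s\mathcal L_\Xi/2}Ue^{-s\mathcal L_\Xi/2}\|_{\rm op}\le Rde^{d+k}z^{-k}\\&\le(K_3/s)^{d/2}+(n/k)^k(K_3/\xi)^{d/2}.\end{aligned}$$

Together with (12), this allows a second application of Lemma 7, now with $D=d$. We obtain

$$(1+\delta)^{-1}U\le4\mathcal L_\Xi+\frac{4e^d}{\delta}\left(\frac nk\right)^k\left(\frac{K_3}\xi\right)^{d/2}.$$

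Since $(n/k)^k\le\binom nk$, the assertion follows. □

### 4.2 Addition of row-wise shrinkage

We shrink the rows only when so many of them are short that the constant in Lemma 8 fits within the allowance of Lemma 2.

**Theorem 2.** *For each $0<\varepsilon<1$, there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that the following statements hold.*

*(i) There is an estimator with tolerance $\eta$, not depending on $k$ or $\tau$, that satisfies*

$$G(M)\ge(1-\varepsilon)k(m-2)-\eta\tag{14}$$

*for every $k$, every $\tau\ge C_\varepsilon\tau_*$ and every $M\in\Theta(k,\tau)$. If $\eta=0$, its gain is positive at every $M\in\mathbb R^{n\times m}$.*

*(ii) There is a predictive density with the same properties.*

*Proof.* Take $N=1$ for (i). The constants $\delta\in(0,1)$, $R\ge1$ and $J\ge5$ will be chosen in terms of $\varepsilon$. With $K$ from Lemma 8, let $k(\Xi)$ be the least $j\in\{1,\dots,n\}$ such that

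$$\binom nj\left(\frac K\xi\right)^{mj/2}\le\max\left\{\eta,\frac{\delta}{n\operatorname{tr}\Xi}\right\}.\tag{15}$$

Put

$$V_\Xi=(1+\delta)^{-2}1_{\mathcal B_{k(\Xi)}}\sum_iw(y_i).$$

If no such $j$ exists, put $k(\Xi)=\infty$ and $V_\Xi=0$. The right side of (15) is at most one, so (15) implies the assumption of Lemma 8. Lemma 2 therefore provides a continuous estimator with bounded gain

$$G(M)=(1+\delta)^{-1}\{\mathrm EV_\Xi(Y)-\eta\}.\tag{16}$$

Here and below, $Y$ is drawn with mean $M$ and then $\Xi$ is drawn from (2). Since $V_\Xi\ge0$, this estimator has tolerance $\eta$. Moreover, $k(\Xi)=1$ near every sufficiently large multiple of $I_m$. Thus $\mathrm EV_\Xi(Y)>0$ for every $M$, which gives the assertion for $\eta=0$.

Now let $M$ have rank $m$ and vanish on a set $A$ of $k$ rows. Write its smallest singular value as $\underline\tau\sqrt n$. We prove (14) under the condition

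$$\binom nk\left(\frac{C_1}{\underline\tau}\right)^d\le\max\{\eta,\|M\|^{-2}\},\tag{17}$$

where $C_1>2J$ is a large constant. Since $\|M\|\ge\underline\tau$, this condition implies $\underline\tau\ge C_1$.

With probability at least $1-2/J$, we have $\|Y-M\|_{\rm op}\le J\sqrt n$. In that case,

$$S\succeq(n\underline\tau^2/4)I_m\succ J^2nI_m,\qquad \|Y\|\le1.5\|M\|.$$

Fix such a $Y$. An unconditioned $W\sim\mathrm W_m(f,I_m)$ has $\mathrm EW^{-1}=I_m/(n-2m-2)\preceq(3m/n)I_m$. By Markov's inequality, the event

$$\|W\|_{\rm op}\le J^2n,\qquad n\operatorname{tr}(SW^{-1})\le3Jm\|Y\|^2$$

has probability at least $1-3/J$. It is contained in $\{W\prec S\}$, so the conditioning in (2) cannot decrease its probability. On this event,

$$\xi\ge\frac{\underline\tau^2}{4J^2},\qquad n\operatorname{tr}\Xi\le7Jm\|M\|^2.$$

Since $d\ge m$, we can choose $C_1$ in terms of $\delta,R,J$ alone so that $(2J\sqrt K/C_1)^d\le\delta/(7Jm)$. Then (17) implies (15) with $j=k$. Consequently,

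$$\mathrm P\{k(\Xi)>k\}\le5/J.$$

The second moment of $\chi_d^2$ gives $\mathrm P(\|Y_A\|^2>Rd)\le2/R^2$. Outside these two exceptional events, $Y\in\mathcal B_k\subset\mathcal B_{k(\Xi)}$. For $i\in A$,

$$\mathrm Ew(y_i)=(m-2)\,\mathrm P(m/R\le\chi^2_{m-2}\le Rm).$$

Using $\sum_{i\in A}w(y_i)\le Rd\le3Rk(m-2)$, we obtain

$$\mathrm EV_\Xi(Y)\ge\frac{k(m-2)}{(1+\delta)^2}\left\{\mathrm P(m/R\le\chi^2_{m-2}\le Rm)-\frac6R-\frac{15R}J\right\}.$$

The probability in braces tends to one as $R\to\infty$, uniformly in $m\ge3$, because the laws of $\chi^2_{m-2}/m$ are tight in $(0,\infty)$. Choose $\delta$ small, then $R$ large, and then $J$ large. Now (16) gives (14).

Every $M\in\Theta(k,\tau)$ has $\underline\tau\ge\tau$ and $\|M\|^2\le4mn\tau^2$. Also $(12C_1^3)^{d-2}\ge4mC_1^d$. Hence (17) holds when $\tau\ge12C_1^3\tau_*$, whichever term attains the minimum in (1). This proves (i).

For (ii), apply Lemma 3 to this estimator. If $M\in\Theta(k,\tau)$ at sample size $N$, then $\sqrt t\,M\in\Theta(k,\tau\sqrt{t/N})$ at unit noise variance. Thus (14) holds for each $t\in[N,N+1]$. Averaging over $t$ preserves this bound, the tolerance and the positivity. □

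The size of the gain is close to the best possible. The identity for $\int G\,d\nu_k$ and Lemma 4 show, under the assumptions of Section 3.1, that every estimator satisfies

$$\int G\,d\nu_k\le\mathrm E_k\|Y_A\|^2+\mathrm E_k\|r\|^2\le km+\frac{C^mk^2}{n\tau^2}.$$

Thus, for fixed $m,k$ and $n\to\infty$, no estimator with tolerance $\eta$ gains more than $km+o(1)$ throughout $\Theta(k,\tau)$ for any $\tau\ge1$.

Formula (1) also shows when exact dominance is costly. For fixed $\eta\in(0,1)$, the ratio of its first term to its second lies between $\eta^{1/3}n^{1/(d-2)}$ and $n^{2/(d-2)}$. Therefore, requiring $\eta=0$ changes the order of the threshold precisely when the number $mk$ of vanishing coefficients is small compared with $\log n$.

The estimator in Theorem 2 is defined by an elliptic equation in $nm$ variables. We do not claim that it is generalized Bayes or easy to compute.

### 4.3 Application to multivariate linear regression

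Consider a regression with $p$ predictors, $q$ responses, coefficient matrix $B$, and independent normal error rows with known covariance $\Omega\succ0$. Assume $q\ge3$, $p\ge2q+3$ and an orthogonal design $X^\top X=NI_p$. We use the invariant loss

$$\operatorname{tr}\{(\hat B-B)\Omega^{-1}(\hat B-B)^\top X^\top X\}.$$

By sufficiency, this is our model with $(n,m)=(p,q)$ and $M=B\Omega^{-1/2}$, and the reduction in invariant risk equals $G(M)$. Irrelevant predictors correspond to zero rows of $M$. The results on prediction apply to a future design with $\widetilde X^\top\widetilde X=I_p$.

Suppose that $k$ predictors are irrelevant and that the singular values of $B\Omega^{-1/2}/\sqrt p$ lie in $[s,2s]$. Then $\tau^2=Ns^2$. For fixed $q$ and $k$, Theorems 1 and 2 determine the order of $Ns^2\ge1$ at which the irrelevant predictors begin to yield a uniform, non-vanishing gain:

| $(q,k)$ | exact dominance, $\eta=0$ | fixed tolerance, $0<\eta<1$ |
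|---|---|---|
| $(3,1)$ | $p^4$ | $p^{2/3}$ |
| $(3,2)$ | $p^{3/2}$ | $p^{2/3}$ |
| $(4,1)$ | $p^2$ | $p^{1/2}$ |
| general | $p^{2(k+1)/(qk-2)}$ | $p^{2/q}$ |

Thus predictor selection, in the sense of reducing the risk by shrinking irrelevant coefficients, can be added to singular value shrinkage with exact dominance even when predictors far outnumber responses. However, with three responses, one irrelevant predictor and coefficients of order one, every dominating procedure needs $N$ of order at least $p^4$ to obtain this benefit uniformly.
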